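# Optimal Replicable Covariance Estimation and the Price of Affine Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator is $\rho$-replicable if two runs on independent samples, with a shared random seed, return the same output with probability at least $1-\rho$. We determine, up to universal constants, how many samples such an estimator needs to approximate the covariance of a $d$-dimensional Gaussian within a factor $e^R$ in every direction. The answer is $d+d^3/(\rho^2R^2)$ for every $R>0$, and it is the same for every normalized symmetric norm of the error's log-eigenvalues. For affine equivariant estimators the answer is instead $d^3/(\rho^2\min\{R,1\}^2)$. Equivariance therefore costs only a constant at high accuracy, but at low accuracy it can raise the sample size from linear to cubic. The lower bounds use an almost invariant prior on the triangular group. The optimal estimator rounds the sample Cholesky factor with a noise distribution for which the cost of curvature cancels exactly.

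## 1 Introduction

### 1.1 Problem Formulation

Let $\boldsymbol X=(X_1,\ldots,X_n)$ consist of independent draws from $N(0,\Sigma)$. Here $\Sigma$ is an unknown member of the set $\mathcal P$ of real positive definite $d\times d$ matrices, and $d\ge2$. No bound on $\Sigma$ or on its condition number is assumed. An estimator is a measurable map $T$ that takes the data and an independent random seed $r$ and returns a matrix $\hat\Sigma=T(\boldsymbol X;r)\in\mathcal P$.

Write $\lambda(M)\in\mathbb R^d$ for the logarithms of the eigenvalues of $M$. Fix a norm $\|\cdot\|_\star$ on $\mathbb R^d$ that is invariant to permutations and sign changes of the coordinates, scaled so that $\|(1,\ldots,1)\|_\star=1$. We measure error by

$$\ell(\hat\Sigma,\Sigma):=\big\|\lambda(\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2})\big\|_\star .$$

For the maximum norm, $\ell\le R$ means that $e^{-R}\Sigma\preceq\hat\Sigma\preceq e^R\Sigma$. For the Euclidean norm, $\ell$ is a multiple of the Fisher–Rao distance. Small $R$ corresponds to accurate estimation. Large $R$ corresponds to preconditioning, where one seeks coordinates in which the condition number has a known bound.

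Following Impagliazzo et al. (2022), we also ask that the result be reproducible exactly. A second analyst who has the same seed and fresh data should obtain the same matrix with probability at least $1-\rho$. Without this requirement, $O(d)$ samples give constant error. With it, three questions arise. How many samples are needed? How much can be saved by accepting a cruder estimate? And does it cost anything to insist, as is customary, that the estimator not depend on the coordinate system? To our knowledge, the first question had no matching bounds and the other two were open. We answer all three up to universal constants.

### 1.2 Overview of the Strategy and Contributions

For a fixed seed, a replicable estimator roughly divides the parameter space into cells on which its output is constant. Accuracy requires small cells, and replicability requires cells with little boundary. In Euclidean space, dilating the cells trades one requirement for the other. In the Fisher–Rao geometry of $\mathcal P$, however, the boundary of every bounded set is at least of order $d^{3/2}$ times its volume. This suggests that increasing $R$ beyond a constant is useless.

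That suggestion is correct for affine equivariant estimators and false in general. The lower triangular group is amenable and acts simply transitively on $\mathcal P$, and we work on this group in both directions.

For the lower bound, we average an arbitrary estimator against an almost invariant prior. Replicability then forces certain regression coefficients of the error matrix to be spread out. Their effects multiply along a chain of coordinate blocks and produce a large error. For the upper bound, we construct a density on the complex triangular group whose Fisher information equals that of a Euclidean ground state.

The results are organized as follows.

- Section 2 gives the sample complexity for unrestricted and for equivariant estimators. It also treats replicability outside the Gaussian model.
- Section 3 describes estimators that attain these rates, with explicit constants.

Section 4 contains the proofs, and Section 5 discusses extensions. Group-theoretic tools are postponed to Section 4 and Appendix A as far as possible.

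### 1.3 Related Works

Impagliazzo et al. (2022) introduced replicability and identified its $\rho^{-2}$ cost in one dimension. The closest work to ours is that of Hopkins et al. (2024). They relate replicable mean estimation to isoperimetric tilings and obtain the rate $d^2/(\rho^2\alpha^2)$ for Euclidean error $\alpha$, up to logarithms. Their lower bound is rederived information-theoretically in arXiv:2612.46744. We take from Impagliazzo et al. and Hopkins et al. the idea of studying the most likely output for each seed. For small $R$, our rate is what the Euclidean theory would predict with $d^2$ parameters. For large $R$, a Euclidean approximation is no longer valid. Eaton et al. (2025) estimate second moment matrices replicably by entrywise rounding, with an additive error guarantee.

Under differential privacy, $\tilde\Theta(d^{3/2})$ samples are necessary and sufficient for a small constant spectral error (Kamath et al., 2019; Brown et al., 2023; Narayanan, 2023; Portella and Harvey, 2024). Up to discretization of the output, the reductions of Bun et al. (2023) then place the replicable sample complexity between $\tilde\Omega(d^{3/2})$ and $\tilde O(d^3)$ for small constant $R$ and $\rho$. Ashtiani and Liaw (2022) asked whether $O(d)$ samples suffice for a private preconditioner. For the replicable version of their question, with $\rho$ constant, we show that $O(d)$ samples suffice exactly when $R=\Omega(d)$.

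Almost invariant priors belong to the Hunt–Stein tradition (Kiefer, 1957). James and Stein (1961) showed that triangular equivariant covariance estimators improve on fully equivariant ones. Chen and Cherapanamjeri (2023) found dimension-dependent costs of affine equivariance in robust mean estimation. In our problem, equivariance changes the exponent of $d$ even for uncontaminated Gaussian data.

Our estimator uses correlated sampling (Kleinberg and Tardos, 2002; Angel and Spinka, 2019) from a squared Dirichlet eigenfunction. In Euclidean space this idea appears in Kindler et al. (2008) and Alon and Klartag (2009). See Naor (2024) for random partitions of general normed spaces. The cancellation in Lemma 6 is a form of the known relation between the Laplacians of a symmetric space and of its solvable group (Bougerol, 1983; Cowling et al., 1994). Lemma 7 adapts the quantum union bound of Gao (2015), with the proof of O'Donnell and Venkateswaran (2022).

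### 1.4 Notation

We write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $a\asymp b$ if also $b\lesssim a$. Such constants never depend on $d$, $R$, $\rho$, or $\|\cdot\|_\star$. We use $|\cdot|$ for the Euclidean or Frobenius norm, $E_{ij}$ for a matrix unit, and $U^*$ for the conjugate transpose. We set $x_+:=\max\{x,0\}$ and $R_1:=\min\{R,1\}$. The groups of real and of complex lower triangular matrices with positive diagonal are $\mathcal G$ and $\mathcal G_{\mathbb C}$. Symmetry and convexity of $\|\cdot\|_\star$ give

$$\|\lambda\|_1/d\le\|\lambda\|_\star\le\|\lambda\|_\infty. \tag{1}$$

## 2 Characterization of the Sample Complexity

### 2.1 Unrestricted Estimators

We impose two conditions on $T$. Each must hold for every $\Sigma\in\mathcal P$, and probabilities are over both the data and the seed.

- **E1.** *Replicability:* if $\boldsymbol X'$ is an independent copy of $\boldsymbol X$, then $\Pr\{T(\boldsymbol X;r)\ne T(\boldsymbol X';r)\}\le\rho$.
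- **E2.** *Accuracy:* $\Pr\{\ell(T(\boldsymbol X;r),\Sigma)\le R\}\ge2/3$.

Let $n^\star$ be the least sample size at which some estimator satisfies E1 and E2.

**Theorem 1.** *For all $d\ge2$, $R>0$, and $0<\rho\le1/10$,*

$$n^\star\asymp d+\frac{d^3}{\rho^2R^2}.$$

For example, a factor-$2$ spectral approximation takes $\Theta(d^3/\rho^2)$ samples. A factor-$d$ approximation takes $\Theta(d^3/(\rho^2\log^2d))$, and a factor-$e^d$ approximation takes $\Theta(d/\rho^2)$.

The total variation distance between $N(0,\Sigma)$ and $N(0,\hat\Sigma)$ is $\asymp\min\{1,|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I|\}$ (Devroye et al., 2018). Taking the Euclidean norm and $R\asymp\alpha/\sqrt d$ shows that replicably learning a centered Gaussian to small total variation error $\alpha$ takes $\Theta(d^4/(\rho^2\alpha^2))$ samples.

### 2.2 Affine Equivariant Estimators

Because the data are centered, affine equivariance concerns invertible linear maps. We require it only in distribution.

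- **E3.** *Equivariance:* for every $\Sigma$ and every invertible matrix $g$, the matrices $T(gX_1,\ldots,gX_n;r)$ and $gT(\boldsymbol X;r)g^\top$ have the same distribution.

Let $n^\star_{\rm aff}$ be the least sample size at which some estimator satisfies E1–E3.

**Theorem 2.** *Let $d\ge2$ and $0<\rho\le1/10$. Every estimator satisfying E1 and E3 has $n\gtrsim d^3/\rho^2$, whatever its accuracy. Moreover, for all $R>0$,*

$$n^\star_{\rm aff}\asymp\frac{d^3}{\rho^2\min\{R,1\}^2}.$$

For $R\ge1$, the price of equivariance is therefore $n^\star_{\rm aff}/n^\star\asymp\min\{R^2,d^2/\rho^2\}$.

### 2.3 Replicability Outside the Gaussian Model

The original definition of Impagliazzo et al. (2022) asks for the following stronger form of E1.

- **E4.** *Distribution-free replicability:* the inequality in E1 holds for iid samples from any distribution on $\mathbb R^d$.

**Theorem 3.** *For $d\ge2$, $0<R\le d$, and $0<\rho\le1/10$, the least sample size at which some estimator satisfies E2 and E4 is $\asymp d^3/(\rho^2R^2)$.*

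## 3 Proposed Estimators

### 3.1 Noise Distributions

For $j=1,\ldots,d$, let $\kappa_j:=j-(d+1)/2$ and $e_j(t):=\sqrt{2/R}\,\sin\{j\pi(t/R+1/2)\}$. For $\lambda\in\mathbb R^d$, define

$$\Psi(\lambda):=\frac{\det[e_j(\lambda_i)]_{i,j}}{\sqrt{d!}},\qquad J(\lambda):=\det[e^{\kappa_j\lambda_i}]_{i,j}=\prod_{i>j}2\sinh\frac{\lambda_i-\lambda_j}{2}.$$

Both functions are antisymmetric and analytic, and $J$ is the Vandermonde polynomial times a nonvanishing analytic function. Hence $\Psi/J$ extends to a symmetric analytic function. It vanishes on the boundary of the cube $[-R/2,R/2]^d$. Let $F$ equal $\Psi/J$ on this cube and zero elsewhere.

For $U\in\mathcal G_{\mathbb C}$, set

$$\chi(U):=\prod_jU_{jj}^{2\kappa_j},\qquad\psi_{\rm aff}(U):=F(\lambda(UU^*)),\qquad\psi_{\rm tri}(U):=\chi(U)\psi_{\rm aff}(U).$$

Let $\mu$ be the measure on $\mathcal G_{\mathbb C}$ proportional to $\prod_jU_{jj}^{1-2j}\,dU$, where $dU$ is Lebesgue measure. With the normalization in Lemma 2, both $\psi_{\rm aff}^2$ and $\psi_{\rm tri}^2$ are probability densities with respect to $\mu$.

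The proof of that lemma also gives a concrete description. Draw a Hermitian matrix $H$ with uniformly random eigenvectors, whose log-eigenvalues have density $\Psi^2$ on the cube. The Cholesky factor of $H$ has density $\psi_{\rm aff}^2$, and the inverse of that factor has density $\psi_{\rm tri}^2$.

### 3.2 Rounding Algorithm

> **Algorithm 1.** Replicable covariance estimation with $\psi\in\{\psi_{\rm tri},\psi_{\rm aff}\}$.
>
> 1. **Seed:** $r$ is a Poisson process of points $(Y,u,t)\in\mathcal G_{\mathbb C}\times(0,\infty)^2$ with intensity $\mu(dY)\,du\,dt$.
> 2. **Factor:** compute $S:=n^{-1}\sum_iX_iX_i^\top$. If $S$ is singular, return $I$. Otherwise write $S=LL^\top$ with $L\in\mathcal G$.
> 3. **Round:** among the points with $u\le\psi(L^{-1}Y)^2$, select the one with the smallest $t$.
> 4. **Return** the real part of $YY^*$.

**Theorem 4.** *Let $R>0$ and $\rho,\beta\in(0,1)$. Algorithm 1 has the following properties.*

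*(i) With either choice of $\psi$, if $n\ge100\{d+\log(2/\beta)\}/R_1^2$, then $e^{-R}\Sigma\preceq\hat\Sigma\preceq e^R\Sigma$ with probability at least $1-\beta$.*

*(ii) With $\psi_{\rm tri}$, E1 holds if $n\ge d+1+1000d^3/(\rho^2R^2)$.*

*(iii) With $\psi_{\rm aff}$, E1 and E3 hold if $n\ge d+1+1000d^3/(\rho^2R_1^2)$.*

### 3.3 Strengths and Limitations of the Estimators

The noise has bounded support, so rounding never causes an accuracy failure, and the confidence level enters only through the usual sampling term. The estimators also need no prior bound on $\Sigma$.

Their main limitation is computational. We do not give a polynomial-time implementation of step 3, and our results concern sample complexity only.

## 4 Proofs

### 4.1 The Triangular Groups and Their Actions

For a function $f$ on either group and a matrix $A$ in its Lie algebra, let $\partial_Af(U):=\frac{d}{dt}f(e^{tA}U)|_{t=0}$. Invariance of left Haar measure implies that, for compactly supported Lipschitz $f$,

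$$\int\partial_Af=0. \tag{2}$$

On $\mathcal G$, we denote left Haar measure by $dW$ and set $\nabla f:=(\partial_{E_{ij}}f)_{i\ge j}$. This group acts on $\mathcal P$ by $M\mapsto gMg^\top$. For a continuously differentiable field $v=(v_{ij})_{i\ge j}$ on $\mathcal P$, define

$$\operatorname{Div}v(M):=\sum_{i\ge j}\frac{d}{dt}\,v_{ij}\big(e^{tE_{ij}}Me^{tE_{ij}^\top}\big)\Big|_{t=0}.$$

We next introduce functions of $M$ on which this action is a translation. Fix an even integer $k\ge2$ and an integer $b\ge1$ with $kb\le d$. Let $M'$ be the leading $kb\times kb$ submatrix of $M$. Let $(\xi_1,\ldots,\xi_k)\sim N(0,M')$, divided into consecutive blocks of size $b$, and set

$$a_l:=\log\det\operatorname{Cov}(\xi_l\mid\xi_{l+1},\ldots,\xi_k).$$

For $l<k$, let $C^{(l)}$ be the covariance of $(\xi_l,\xi_{l+1})$ given $\xi_{l+2},\ldots,\xi_k$, viewed as a $2\times2$ block matrix. Define

$$s_l:=C^{(l)}_{21}\big(C^{(l)}_{11}\big)^{-1},\qquad\gamma_l:=a_{l+1}-a_l,\qquad w_l:=\min\{l,k-l\}.$$

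Thus $s_l$ is the partial regression coefficient of block $l+1$ on block $l$. Both $s_l$ and $\gamma_l$ are smooth functions of $M$. The weights satisfy $w_l\le k/2$ and $\sum_lw_l=k^2/4$.

**Lemma 1.** *For every $M\in\mathcal P$, the following hold.*

*(a) $\gamma_l\ge2\log|\det s_l|$.*

*(b) $\sum_{l<k}w_l\gamma_l\le\|\lambda(M')\|_1\le\|\lambda(M)\|_1$.*

*(c) If $i$ lies in block $l+1$ and $j$ in block $l$, then the action of $e^{tE_{ij}}$ adds $t$ to the corresponding entry of $s_l$ and fixes its other entries. If $b=1$, then the action of $e^{tE_{l+1,l+1}}$ adds $2t$ to $\gamma_l$.*

*Proof.* (a) Drop the index $l$ from $C$ and $s$. We have $a_{l+1}=\log\det C_{22}$ and

$$a_l+a_{l+1}=\log\det C=\log\det C_{11}+\log\det(C_{22}-sC_{11}s^\top).$$

The matrix $C_{22}$ dominates both $C_{22}-sC_{11}s^\top$ and $sC_{11}s^\top$. Therefore

$$\gamma_l\ge\log\det C_{22}-\log\det C_{11}\ge2\log|\det s|.$$

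(b) Summation by parts gives $\sum_lw_l\gamma_l=\sum_{l>k/2}a_l-\sum_{l\le k/2}a_l$. If $M'$ is divided into two halves, this equals $\log\det M'_{22}+\log\det(M'^{-1})_{11}$. By Cauchy interlacing, these two terms are at most $\sum_i(\lambda_i(M'))_+$ and $\sum_i(-\lambda_i(M'))_+$, respectively. Interlacing also bounds each of these sums by its counterpart for $M$.

(c) The first action adds $t$ times a coordinate of $\xi_l$ to a coordinate of $\xi_{l+1}$, and leaves the other blocks unchanged. It therefore adds $t$ to that regression coefficient. The second multiplies $\xi_{l+1}$ by $e^t$, which adds $2t$ to $a_{l+1}$ and fixes $a_l$. ∎

The next lemma concerns the complex group.

**Lemma 2.** *The measure $\mu$ is a left Haar measure on $\mathcal G_{\mathbb C}$. It can be normalized so that, for every symmetric measurable $G\ge0$,*

$$\int G(\lambda(UU^*))\,d\mu=\int G(\lambda(UU^*))\,\chi(U)^2\,d\mu=\int_{\mathbb R^d}G(\lambda)J(\lambda)^2\,d\lambda.$$

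*Proof.* Left and right multiplication by $g$ have Jacobians $\prod_jg_{jj}^{2j-1}$ and $\prod_jg_{jj}^{2(d-j)+1}$. Hence $\mu$ is left invariant and $\chi^2\mu$ is right invariant.

The image of $\mu$ under the bijection $U\mapsto H=UU^*$ is invariant under $H\mapsto gHg^*$ for $g\in\mathcal G_{\mathbb C}$. By uniqueness of Haar measure, it is proportional to $\det(H)^{-d}dH$. By Weyl's integration formula, the log-eigenvalues then have density proportional to

$$e^{(1-d)\sum_i\lambda_i}\prod_{i>j}(e^{\lambda_i}-e^{\lambda_j})^2=J(\lambda)^2.$$

We normalize $\mu$ so that the first and third integrals agree.

The image of $\mu$ under inversion is a right Haar measure. Its density relative to $\mu$ is one at the identity, so it equals $\chi^2\mu$. Inversion changes the sign of $\lambda(UU^*)$, and $J^2$ is even. This proves the remaining equality. ∎

The $e_j$ are orthonormal on $[-R/2,R/2]$, so $\Psi^2$ integrates to one over the cube. Taking $G=F^2$ shows that $\psi_{\rm aff}$ and $\psi_{\rm tri}$ are unit vectors in $L^2(\mu)$.

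### 4.2 Proofs of Theorems 1 through 4

Section 4.2.1 turns replicability into an anti-concentration bound. Sections 4.2.2–4.2.4 prove Theorems 1–3. Their upper bounds use Theorem 4, which is proved independently in Section 4.2.5.

#### 4.2.1 Preliminary lemmas

We index the model by $W\in\mathcal G$ through $\Sigma=(W^\top W)^{-1}$, so that $WX_i\sim N(0,I)$. The *error matrix* $M:=W\hat\Sigma W^\top$ satisfies $\ell(\hat\Sigma,\Sigma)=\|\lambda(M)\|_\star$.

**Lemma 3.** *Suppose that $T$ satisfies E1, and let $h:=15\rho\sqrt n$. There is a measure $\nu$ on $\mathcal P$, of total mass at most one, with the following properties.*

*(a) For every Borel set $\mathcal A$, $\ \nu(\mathcal A)\ge\inf_W\Pr_W\{M\in\mathcal A\}-4\rho$.*

*(b) For every continuously differentiable field $v$ with $\operatorname{Div}v\ge0$, $\ \int\operatorname{Div}v\,d\nu\le h\sup|v|$.*

*Proof.* For a seed $r$ and a matrix $Q$, let $f_{r,Q}(W):=\Pr_W\{T(\boldsymbol X;r)=Q\mid r\}$. This is smooth in $W$. The sampling distributions are mutually absolutely continuous, so for each $r$ the set of $Q$ with $f_{r,Q}(W)>0$ is countable and does not depend on $W$.

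Let $\rho_r(W):=1-\sum_Qf_{r,Q}(W)^2$ be the probability of disagreement given $r$. Then

$$\mathbb E_r\,\rho_r(W)\le\rho,\qquad\max_Qf_{r,Q}(W)\ge1-\rho_r(W). \tag{3}$$

The score of one observation $x$ in direction $E_{ij}$ is $1\{i=j\}-z_iz_j$, where $z=Wx$. The scores of the full sample in these directions are therefore centered and orthogonal, with variances at most $2n$. An indicator has variance at most $1/4$, so Bessel's inequality gives $|\nabla f_{r,Q}|^2\le n/2$.

Choose a smooth function $\varphi$ that is zero on $[0,1/2]$, is one on $[3/4,1]$, and has $0\le\varphi'\le5$. Set $\omega_{r,Q}:=\varphi\circ f_{r,Q}$. At each $(r,W)$, at most one $Q$ has $f_{r,Q}(W)>1/2$. By (3), $\nabla\omega_{r,Q}(W)$ can be nonzero only if $\rho_r(W)>1/4$. Markov's inequality now gives

$$\mathbb E_r\sum_Q|\nabla\omega_{r,Q}(W)|\le5\sqrt{n/2}\cdot4\rho\le14.5\,\rho\sqrt n. \tag{4}$$

By Lemma S1 in Appendix A, there is a smooth, compactly supported probability density $\Pi$ on $\mathcal G$ with $\int|\nabla\Pi|\,dW\le\rho/2$. Define

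$$\nu(\mathcal A):=\mathbb E_r\int\sum_Q\omega_{r,Q}(W)\,1\{WQW^\top\in\mathcal A\}\,\Pi(W)\,dW.$$

This measure has mass at most one.

For (a), it suffices to show that the sum over $Q$ is at least $\Pr_W\{M\in\mathcal A\mid r\}-4\rho_r(W)$. If $\rho_r(W)>1/4$, that quantity is negative. Otherwise the most likely output has weight one, and all other outputs together have probability at most $\rho_r(W)$. The inequality holds in both cases.

For (b), fix $(r,Q)$. By (2),

$$\int(\operatorname{Div}v)(WQW^\top)\,\omega_{r,Q}\,\Pi\,dW=-\int\big\langle v(WQW^\top),\ \Pi\nabla\omega_{r,Q}+\omega_{r,Q}\nabla\Pi\big\rangle\,dW.$$

The integrand on the left is nonnegative, so we may sum over $Q$ and average over $r$. By (4), the result is at most $(14.5\rho\sqrt n+\rho/2)\sup|v|\le h\sup|v|$. ∎

Let $N_l(\tau)$ be the number of singular values $\sigma_i(s_l)$ that are at most $\tau$, and let

$$\Lambda(\tau):=\sum_{l<k}\sum_{i\le b}\Big(\log\frac{\tau}{\sigma_i(s_l)}\Big)_+=\int_0^\tau\sum_{l<k}N_l(u)\,\frac{du}{u}.$$

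**Lemma 4.** *Let $\nu$ and $h$ be as in Lemma 3. For all $k,b$ as in Section 4.1 and all $\tau>0$,*

$$\int\sum_{l<k}N_l(\tau)^2\,d\nu\le3\tau\sqrt d\,h, \tag{5}$$

$$\int\Lambda(\tau)\,d\nu\le2\big(3\tau k\sqrt d\,h\big)^{1/2}. \tag{6}$$

*If $b=1$, then also*

$$\int\#\{l:|\gamma_l|\le\tau\}\,d\nu\le2\tau\sqrt d\,h. \tag{7}$$

*Proof.* Let $\eta(\sigma):=\sigma/\sqrt{\sigma^2+\tau^2}$. On $b\times b$ matrices, the smooth map $V(s):=s(s^\top s+\tau^2I)^{-1/2}$ applies $\eta$ to the singular values, so $|V|^2\le b$. The formula for the Euclidean divergence of such a map (Candès et al., 2013) reads

$$\operatorname{div}V(s)=\sum_i\eta'(\sigma_i)+2\sum_{i<j}\frac{\sigma_i\eta(\sigma_i)-\sigma_j\eta(\sigma_j)}{\sigma_i^2-\sigma_j^2},$$

extended by continuity to repeated or zero singular values.

We have $\eta'(\sigma)=\tau^2(\sigma^2+\tau^2)^{-3/2}$. The derivative of $u\mapsto u/\sqrt{u+\tau^2}$ is at least $\tau^2(u+\tau^2)^{-3/2}$ for $u\ge0$. Hence every derivative and divided difference in the formula is nonnegative. Those that involve only singular values at most $\tau$ are at least $1/(3\tau)$. It follows that $\operatorname{div}V(s_l)\ge N_l(\tau)^2/(3\tau)$.

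Let $v$ have block $(l+1,l)$ equal to $V(s_l)$ for each $l<k$, and all other entries zero. Then $|v|^2\le d$, and Lemma 1(c) gives $\operatorname{Div}v=\sum_l\operatorname{div}V(s_l)$. Lemma 3(b) yields (5).

By Cauchy–Schwarz and (5), $\int\sum_lN_l(u)\,d\nu\le(3uk\sqrt d\,h)^{1/2}$. Integrating against $du/u$ over $(0,\tau)$ gives (6).

For (7), take $v_{l+1,l+1}=\eta(\gamma_l)$ for $l<k$, with all other entries zero. Then $|v|^2\le d$ and

$$\operatorname{Div}v=2\sum_l\eta'(\gamma_l)\ge\frac{\#\{l:|\gamma_l|\le\tau\}}{2\tau}.$$

Lemma 3(b) completes the proof. ∎

#### 4.2.2 Proof of Theorem 1

We first show that $d$ samples are needed, however large $R$ is.

**Lemma 5.** *If $T$ satisfies E2, then $n\ge d$.*

*Proof.* Suppose that $n\le d-1$. Draw $u$ uniformly from the unit sphere and let $\Sigma=I-(1-e^{-t})uu^\top$, so that $\log\det\Sigma=-t$. Let $P_t$ be the resulting marginal law of the $n\times d$ data matrix.

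This law is invariant under rotations of $\mathbb R^d$. The conditional law of the data given the $n\times n$ Gram matrix therefore does not depend on $t$. The Gram matrix is distributed as $G+e^{-t}zz^\top$, where $G$ is Wishart with $d-1\ge n$ degrees of freedom and $z\sim N(0,I_n)$ is independent of $G$. Since $G$ has a density and translation is continuous in $L^1$, the laws $P_t$ converge in total variation as $t\to\infty$.

By E2 and (1), the event $|\log\det\hat\Sigma+t|\le dR$ has probability at least $2/3$ under $P_t$. The events for $t$ and $t+3dR$ are disjoint. Hence $P_t$ and $P_{t+3dR}$ are at total variation distance at least $1/3$ for every $t$, a contradiction. ∎

*Proof of Theorem 1.* The upper bound follows from (1) and Theorem 4(i)–(ii) with $\beta=1/3$.

For the lower bound, let $T$ satisfy E1 and E2, and take $\nu$ and $h=15\rho\sqrt n$ from Lemma 3. By Lemma 5, it suffices to prove that

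$$h\gtrsim d^{3/2}/R. \tag{8}$$

Let $\mathcal A:=\{M:\|\lambda(M)\|_1\le dR\}$. By (1) and Lemma 3(a), $\nu(\mathcal A)\ge2/3-4\rho\ge1/4$. The following three cases cover all $R>0$.

*Case 1: $R\le1$.* Take $k=2$ and $b=\lfloor d/2\rfloor\ge d/3$, and fix $M\in\mathcal A$. By Lemma 1(b), at most $d/6$ log-eigenvalues of $M'$ exceed $6R$ in absolute value. Replace them by zero, keeping the eigenvectors, and call the result $M^0$. The matrix $s^0:=M^0_{21}(M^0_{11})^{-1}$ has operator norm at most $\tau:=e^{6R}(e^{6R}-1)\lesssim R$. Moreover,

$$(s_1-s^0)M'_{11}=\begin{pmatrix}-s^0&I\end{pmatrix}(M'-M^0)\begin{pmatrix}I\\0\end{pmatrix},$$

so $s_1-s^0$ has rank at most $d/6$. Consequently $N_1(\tau)\ge b-d/6\ge d/6$ on $\mathcal A$. By (5), $d^2/144\le3\tau\sqrt d\,h$, which gives (8).

*Case 2: $1\le R\le d/10$.* Take $k=2\lceil4R\rceil$ and $b=\lfloor d/k\rfloor$. Then $8R\le k\le10R\le d$ and $kb\ge d/2$. We use Lemma 1(a)–(b) and the inequality $\log\sigma\ge1-(\log(e/\sigma))_+$. On $\mathcal A$, they give

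$$dR\ge\sum_lw_l\gamma_l\ge\frac{k^2b}{2}-k\Lambda(e)\ge\frac{kd}{4}-k\Lambda(e).$$

Hence $\Lambda(e)\ge d/8$ on $\mathcal A$. By (6), $d/32\le2(3ek\sqrt d\,h)^{1/2}$. Thus $h\gtrsim d^{3/2}/k$, which gives (8).

*Case 3: $R\ge d/10$.* Take $b=1$, $k=2\lfloor d/2\rfloor\asymp d$, and $\tau=8dR/k^2$. Then $\tau\asymp R/d$ and $\tau\ge4/5$. On $\mathcal A$, Lemma 1(b) gives

$$\frac{\tau k^2}{8}=dR\ge\sum_lw_l\gamma_l\ge\frac{\tau k^2}{4}-\frac k2\sum_l(\tau-\gamma_l)_+,$$

so $\sum_l(\tau-\gamma_l)_+\ge\tau k/4$.

If $|\gamma_l|\le\tau$, then $\tau-\gamma_l\le2\tau$. If $\gamma_l<-\tau$, then Lemma 1(a) gives $\tau-\gamma_l\le2|\gamma_l|\le4\log(1/|s_l|)$. Therefore

$$\sum_l(\tau-\gamma_l)_+\le2\tau\,\#\{l:|\gamma_l|\le\tau\}+4\Lambda(1).$$

Integrating and applying (6) and (7), we obtain

$$\frac{\tau k}{16}\le4\tau^2\sqrt d\,h+8\big(3k\sqrt d\,h\big)^{1/2}.$$

One of the two terms on the right is at least $\tau k/32$. Thus either $h\gtrsim\sqrt d/\tau$ or $h\gtrsim\tau^2\sqrt d$. Since $\tau\ge4/5$, both imply $h\gtrsim\sqrt d/\tau\asymp d^{3/2}/R$. ∎

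#### 4.2.3 Proof of Theorem 2

*Proof.* Let $T$ satisfy E1 and E3. By E3, the error matrix $M$ has the law of $T$ applied to standard Gaussian data, and this law is invariant under orthogonal conjugation.

Take $k=2$ and $b=\lfloor d/2\rfloor$. Exchanging the two blocks shows that $s_1=M'_{21}(M'_{11})^{-1}$ and $\tilde s:=M'_{12}(M'_{22})^{-1}$ have the same law. Since $M'_{21}(M'_{11})^{-1}M'_{12}\preceq M'_{22}$,

$$|\det s_1|\,|\det\tilde s|=\frac{(\det M'_{21})^2}{\det M'_{11}\det M'_{22}}\le1.$$

It follows that $\Pr_W\{|\det s_1|\le1\}\ge1/2$ for every $W$. By Lemma 3(a), this event has $\nu$-measure at least $1/2-4\rho\ge1/10$.

On this event, $\Lambda(e)\ge b-\log|\det s_1|\ge b$. By (6), $b/10\le2(6e\sqrt d\,h)^{1/2}$. Hence $h\gtrsim d^{3/2}$, that is, $n\gtrsim d^3/\rho^2$.

Together with Theorem 1, this gives $n^\star_{\rm aff}\gtrsim d^3/(\rho^2R_1^2)$. The matching upper bound follows from (1) and parts (i) and (iii) of Theorem 4. ∎

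#### 4.2.4 Proof of Theorem 3

*Proof.* The lower bound follows from Theorem 1. For the upper bound, we use a random threshold, as in the heavy-hitters procedure of Impagliazzo et al. (2022).

By Theorem 4, and because $R\le d$, there is an estimator $T_0$ on $n_0\lesssim d^3/R^2$ samples whose disagreement and error probabilities on Gaussian data are both at most $1/100$. Run it on $m$ disjoint batches with a common seed $r$. As a further part of the seed, draw $\theta$ uniformly from $[0.6,0.7]$. Return the value that occurs in at least a fraction $\theta$ of the batches, or $I$ if there is none.

Fix any sampling distribution and any $r$. Let $Q^\star$ be a most likely output of $T_0$, chosen arbitrarily if the output has no atoms. Every other value has probability at most $1/2$. Call a batch *bad* if its output differs from $Q^\star$ and occurs in at least $0.6m$ batches. Conditioning on its output and applying Hoeffding's inequality shows that a given batch is bad with probability $O(e^{-cm})$, for a universal $c>0$. If any batch is bad, then at least $0.6m$ are. By Markov's inequality, this also has probability $O(e^{-cm})$.

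If neither of two runs has a bad batch, they can disagree only when $\theta$ lies between their two empirical frequencies of $Q^\star$. These frequencies differ by at most $1/\sqrt{2m}$ in expectation. The probability of disagreement is therefore at most $10/\sqrt{2m}+O(e^{-cm})$. This proves E4 when $m$ is a sufficiently large constant times $\rho^{-2}$.

Now suppose that the data are Gaussian. By Markov's inequality, with probability at least $0.8$ over $r$, the conditional disagreement and error probabilities of $T_0$ are both at most $0.1$. In that case $Q^\star$ has probability at least $0.9$ and is accurate. For large $m$, its frequency exceeds $0.7$ with probability at least $0.9$. This proves E2, with $mn_0\lesssim d^3/(\rho^2R^2)$ samples. ∎

#### 4.2.5 Proof of Theorem 4

In this section, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the real Hilbert space $L^2(\mu)$. Consider the following basis of the Lie algebra of $\mathcal G_{\mathbb C}$:

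$$\mathcal B:=\{E_{jj}/2\}_j\cup\{E_{ij}/\sqrt2,\ \sqrt{-1}\,E_{ij}/\sqrt2\}_{i>j}.$$

Define the energy $\mathcal E(\psi):=\sum_{A\in\mathcal B}\|\partial_A\psi\|^2$. Both choices of $\psi$ are Lipschitz and compactly supported, so their derivatives exist almost everywhere and (2) applies.

**Lemma 6.** *The two energies are*

$$\mathcal E(\psi_{\rm tri})=\frac{\pi^2}{R^2}\sum_{j=1}^dj^2,\qquad\mathcal E(\psi_{\rm aff})=\frac{\pi^2}{R^2}\sum_{j=1}^dj^2+\frac{d(d^2-1)}{12}.$$

*Proof.* For almost every $U$, the matrix $UU^*$ has distinct eigenvalues, with unit eigenvectors $u_i$. First-order perturbation gives $\partial_A\lambda_i=u_i^*(A+A^*)u_i$. The matrices $A+A^*$, $A\in\mathcal B$, form an orthonormal basis of the Hermitian matrices. Therefore

$$\sum_{A\in\mathcal B}(\partial_A\psi_{\rm aff})^2=|\nabla_\lambda F|^2. \tag{9}$$

By Lemma 2, $\mathcal E(\psi_{\rm aff})=\int|\nabla_\lambda F|^2J^2\,d\lambda$.

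Let $\Delta$ be the Euclidean Laplacian in $\lambda$. Expanding the two determinants shows that

$$\Delta J=|\kappa|^2J,\qquad-\Delta\Psi=\frac{\pi^2}{R^2}\Big(\sum_jj^2\Big)\Psi,$$

where $|\kappa|^2=d(d^2-1)/12$. On the cube we have $\Psi=FJ$, and hence

$$J^2|\nabla_\lambda F|^2=|\nabla_\lambda\Psi|^2+|\kappa|^2\Psi^2-\operatorname{div}(F^2J\nabla_\lambda J).$$

Both $F$ and $\Psi$ vanish on the boundary of the cube. Integration gives the formula for $\mathcal E(\psi_{\rm aff})$.

Next, $\partial_A\chi=\kappa_A\chi$, where $\kappa_A=\kappa_j$ for $A=E_{jj}/2$ and $\kappa_A=0$ for the other members of $\mathcal B$. The product rule gives

$$(\partial_A\psi_{\rm tri})^2=\chi^2(\partial_A\psi_{\rm aff})^2+\kappa_A\,\partial_A(\psi_{\rm tri}^2)-\kappa_A^2\psi_{\rm tri}^2.$$

Sum over $A$ and integrate against $\mu$. By (9) and Lemma 2, the first term contributes $\mathcal E(\psi_{\rm aff})$. The second contributes zero by (2), and the third contributes $-|\kappa|^2$. ∎

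The next lemma lets us add the effects of sampling noise in directions that do not commute.

**Lemma 7.** *Let $\psi$ be a unit vector, and let $P_1,\ldots,P_m$ be self-adjoint operators with $0\preceq P_i\preceq I$. Then*

$$1-\langle\psi,P_m\cdots P_1\psi\rangle\le2\sum_i\langle\psi,(I-P_i)\psi\rangle.$$

*Proof.* Let $\phi_0:=\psi$ and $\phi_i:=P_i\phi_{i-1}$. Denote the left side by $x$ and the sum on the right by $y$. Cauchy–Schwarz for the positive semidefinite forms $I-P_i$ gives

$$x=\sum_i\langle\psi,(I-P_i)\phi_{i-1}\rangle\le y^{1/2}\Big(\sum_i\langle\phi_{i-1},(I-P_i)\phi_{i-1}\rangle\Big)^{1/2}.$$

Since $I-P_i\preceq I-P_i^2$, the last sum is at most $1-\|\phi_m\|^2$. This is at most $2x$, because $\|\phi_m-\psi\|^2\ge0$. Thus $x\le\sqrt{2xy}$, and so $x\le2y$. ∎

For $g\in\mathcal G_{\mathbb C}$, let $(g\cdot\psi)(U):=\psi(g^{-1}U)$. This action is isometric on $L^2(\mu)$.

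**Lemma 8.** *Let $n\ge d+2$, and let $L,L'$ be the Cholesky factors computed from two independent samples from $N(0,\Sigma)$. For either choice of $\psi$,*

$$\mathbb E\|L\cdot\psi-L'\cdot\psi\|\le2\Big(\frac{6\,\mathcal E(\psi)}{n-d-1}\Big)^{1/2}.$$

*Proof.* Set $\vartheta(g):=\|g\cdot\psi-\psi\|$. The triangle inequality gives $\vartheta(gg')\le\vartheta(g)+\vartheta(g')$. Integrating along $t\mapsto e^{tA}$ gives $\vartheta(e^A)\le\|\partial_A\psi\|$. Write $\mathcal E(\psi)=\mathcal E_{\rm diag}+\mathcal E_{\rm off}$ according to the two parts of $\mathcal B$.

Let $L_0$ be the Cholesky factor of $\Sigma$. By Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14), $L=n^{-1/2}L_0B$, where the entries of $B$ are independent, $B_{ii}^2$ is chi-squared with $n-i+1$ degrees of freedom, and $B_{ij}\sim N(0,1)$ for $i>j$. Write $B=DB_1$, where $D$ is the diagonal part of $B$, and let $D_0:=\exp(\mathbb E\log D)$. Comparing both $L$ and $L'$ with $n^{-1/2}L_0D_0$ gives

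$$\mathbb E\|L\cdot\psi-L'\cdot\psi\|\le2\,\mathbb E\vartheta(D_0^{-1}D)+2\,\mathbb E\vartheta(B_1). \tag{10}$$

We have $D_0^{-1}D=\exp(\sum_jt_jE_{jj}/2)$, where the variables $t_j:=\log B_{jj}^2-\mathbb E\log B_{jj}^2$ are independent and centered. Their variances are the trigamma values

$$\sum_{q\ge0}\Big(q+\frac{n-j+1}{2}\Big)^{-2}\le\frac{2}{n-d-1}.$$

Hence $\mathbb E\vartheta(D_0^{-1}D)^2\le2\mathcal E_{\rm diag}/(n-d-1)$.

Next, $B_1=\prod_{i>j}\exp(t_{ij}E_{ij})$, where $t_{ij}:=B_{ij}/B_{ii}$ and the factors are ordered by increasing $j$. Given $D$, the $t_{ij}$ are independent $N(0,B_{ii}^{-2})$ variables.

Let $P_{ij}$ be the operator that averages the action of $\exp(t_{ij}E_{ij})$ over this conditional law. It is the square of the corresponding average with half the variance, which is a self-adjoint contraction. Thus $0\preceq P_{ij}\preceq I$. Also,

$$\langle\psi,(I-P_{ij})\psi\rangle=\tfrac12\,\mathbb E\big[\vartheta(e^{t_{ij}E_{ij}})^2\mid D\big]\le B_{ii}^{-2}\,\big\|\partial_{E_{ij}/\sqrt2}\,\psi\big\|^2.$$

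By conditional independence, $\mathbb E[\vartheta(B_1)^2\mid D]=2(1-\langle\psi,\prod P_{ij}\psi\rangle)$. Lemma 7 and $\mathbb EB_{ii}^{-2}=1/(n-i-1)$ now give $\mathbb E\vartheta(B_1)^2\le4\mathcal E_{\rm off}/(n-d-1)$.

Substitute both bounds into (10), and use $\sqrt{2\mathcal E_{\rm diag}}+\sqrt{4\mathcal E_{\rm off}}\le\sqrt{6\mathcal E(\psi)}$. ∎

*Proof of Theorem 4.* Let $q_L:=(L\cdot\psi)^2$. The region $\{(Y,u):u\le q_L(Y)\}$ has measure one. Its earliest Poisson point therefore exists almost surely and is uniformly distributed on it. Given $L$, the selected $Y$ thus has density $q_L$. Equivalently, $Y=LU$, where $U$ has density $\psi^2$.

*Accuracy.* By the definition of $F$, we have $e^{-R/2}I\preceq UU^*\preceq e^{R/2}I$ almost surely. Restricting these quadratic forms to real vectors gives $e^{-R/2}S\preceq\hat\Sigma\preceq e^{R/2}S$.

The singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t^2=2\log(2/\beta)$. The condition in (i) implies that $(\sqrt d+t)/\sqrt n\le R_1/5\le1-e^{-R/4}$. Hence $e^{-R/2}\Sigma\preceq S\preceq e^{R/2}\Sigma$ with probability at least $1-\beta$, which proves (i).

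*Replicability.* Condition on $L$ and $L'$. The two runs agree if the earliest point below $\max\{q_L,q_{L'}\}$ also lies below $\min\{q_L,q_{L'}\}$. Their probability of disagreement is therefore at most

$$\frac{\int|q_L-q_{L'}|\,d\mu}{\int\max\{q_L,q_{L'}\}\,d\mu}\le\int|q_L-q_{L'}|\,d\mu\le2\|L\cdot\psi-L'\cdot\psi\|,$$

where the last step is Cauchy–Schwarz. By Lemma 8, the unconditional probability is at most $10\{\mathcal E(\psi)/(n-d-1)\}^{1/2}$. Lemma 6 gives $\mathcal E(\psi_{\rm tri})\le10d^3/R^2$ and $\mathcal E(\psi_{\rm aff})\le10d^3/R_1^2$. This proves E1 in (ii) and (iii).

*Equivariance.* Under $\psi_{\rm aff}^2$, the matrix $H=UU^*$ has law proportional to $F(\lambda(H))^2\det(H)^{-d}dH$. This law is invariant under unitary conjugation. Transforming the data by $g$ replaces $L$ by $gLO$, for an orthogonal matrix $O$ determined by $g$ and $L$. Given the data, the output is then distributed as the real part of $gLOHO^\top L^\top g^\top$. This has the same law as $g\hat\Sigma g^\top$, which proves E3. ∎

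## 5 Extensions and Discussion

An unknown mean costs one additional observation. Indeed, orthonormal contrasts turn $n+1$ draws from $N(m,\Sigma)$ into $n$ independent draws from $N(0,\Sigma)$. The rates in Theorems 1 and 2 therefore also hold for covariance estimation with unknown mean.

Although the optimal estimator depends on an ordering of the coordinates, several symmetries can be restored at no cost. Conjugating it by a uniformly random rotation, included in the seed, makes it equivariant in distribution under rotations and a common rescaling. Using a uniformly random permutation instead gives equivariance under permutations and separate positive rescalings of the features. Neither change affects E1 or E2. Theorem 2 shows that, for large $R$, full linear equivariance cannot be added in any such way.

Three questions remain. The first is whether the rate of Theorem 1 can be attained in polynomial time. The second is to find the leading constant, which we have not tried to optimize. The third concerns the stronger condition E4 when $R>d$. In that range our arguments place the sample complexity between constant multiples of $d+d^3/(\rho^2R^2)$ and $d/\rho^2$, and these bounds need not match as $\rho\to0$.

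## Appendix A: Review of Amenability

We use two standard facts, for which we refer to Paterson (1988). First, every solvable locally compact group is amenable. Second, every amenable group satisfies *Reiter's condition*: for each compact set $\mathcal K$ and each $\varepsilon>0$, there is a probability density $\Pi_0$ with respect to left Haar measure such that

$$\int|\Pi_0(g^{-1}W)-\Pi_0(W)|\,dW\le\varepsilon\quad\text{for all }g\in\mathcal K.$$

By truncation, $\Pi_0$ may be taken to have compact support. The group $\mathcal G$ is solvable, so both facts apply to it.

**Lemma S1.** *For every $\varepsilon>0$, there is a smooth, compactly supported probability density $\Pi$ on $\mathcal G$ with $\int|\nabla\Pi|\,dW\le\varepsilon$.*

*Proof.* Fix a smooth probability density $\zeta$ with compact support $\mathcal K$. Choose a compactly supported $\Pi_0$ from Reiter's condition with tolerance $\varepsilon/\int|\nabla\zeta|$. The convolution $\Pi(W):=\int\zeta(g)\Pi_0(g^{-1}W)\,dg$ is a smooth, compactly supported probability density.

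Left invariance moves the derivative onto $\zeta$, and $\int\nabla\zeta=0$ by (2). Hence

$$\nabla\Pi(W)=\int\nabla\zeta(g)\,\{\Pi_0(g^{-1}W)-\Pi_0(W)\}\,dg.$$

Taking norms and integrating over $W$ proves the claim. ∎

## References

N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 1, 2009.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

H. Ashtiani and C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. *COLT*, 2022.

P. Bougerol. Exemples de théorèmes locaux sur les groupes résolubles. *Annales de l'Institut Henri Poincaré B*, 19, 1983.

G. Brown, S. B. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. *COLT*, 2023.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

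E. J. Candès, C. A. Sing-Long, and J. D. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Transactions on Signal Processing*, 61, 2013.

Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv preprint, 2023.

M. Cowling, S. Giulini, A. Hulanicki, and G. Mauceri. Spectral multipliers for a distinguished Laplacian on certain groups of exponential growth. *Studia Mathematica*, 111, 1994.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.

E. Eaton et al. Replicable reinforcement learning with linear function approximation. arXiv:2509.08660, 2025.

J. Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 92, 2015.

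M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium*, 1961.

G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics*, 28, 1957.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

*Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities.* arXiv:2612.46744.

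R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Memoirs of the European Mathematical Society, 2024.

S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

R. O'Donnell and R. Venkateswaran. The quantum union bound made easy. *SOSA*, 2022.

A. L. T. Paterson. *Amenability*. American Mathematical Society, 1988.

V. S. Portella and N. J. A. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
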